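\documentclass[12pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Aff}{\mathrm{Aff}}
\DeclareMathOperator{\sech}{sech}

\title[An exact error law for shallow SV-PINNs]{Spurious neurons, an exact error law, and the limits of random test functions for shallow stochastic variational PINNs}
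\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic variational physics-informed neural networks (SV-PINNs) minimise the mean square of a PDE residual tested against $N$ random functions. We determine the error of their global minimisers for linear elliptic problems on the unit cube of $\R^d$, with Gaussian test functions, exact integration, and one hidden layer of $r$ tanh neurons of slope at most $B$. The width $r$ is fixed, $N\to\infty$ and $(d\log B)/N\to\beta\in(0,\infty)$. Let $\sigma_m>0$ be the best error attainable with $m$ neurons. The number of neurons that the minimiser devotes to the solution minimises $e^{m\beta}\sigma_m$ over $m\le r$, and the other neurons fit the test functions. The training loss is asymptotic to $e^{-2(r-m)\beta}\sigma_m^2$ and the squared error to $(2-e^{-2(r-m)\beta})\sigma_m^2$. The sharp quasi-optimality constant of the method is $(2e^{2r\beta}-1)^{1/2}$. We construct a smooth solution for which, for almost every $\beta$ and beyond a finite width, each added neuron lowers the limiting loss and raises the limiting error. Finally, no method based on $N$ non-adaptive linear tests, however distributed, achieves a constant below $e^{r\beta}$ with probability tending to one, and refitting the output layer on about $\sqrt N$ held-out test functions attains this value.
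\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

Variational physics-informed neural networks \cite{KZK} solve a partial differential equation (PDE) by making its residual small on finitely many test functions. Marcondes \cite{M} proposed to draw these functions at random, from a law that is determined by the domain. Consider
\begin{equation}\label{bvp}
\begin{aligned}
Lu&=f &&\text{in }\Omega,\\
u&=0 &&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
let $(\lambda_k,\phi_k)$ be the eigenpairs of the Dirichlet Laplacian, and put
\begin{equation}\label{Phi}
\Phi=\sum_{k\ge1}(1+\lambda_k)^{-1/2}g_k\phi_k
\end{equation}
with independent standard Gaussian $g_k$. The norm defined by $\|R\|_\Phi^2=\E|R(\Phi)|^2$ is equivalent to that of $H^{-1}(\Omega)$ \cite[Proposition~3.3]{M}. A \emph{stochastic variational physics-informed neural network} (SV-PINN) is a network $v$ that minimises
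\begin{equation}\label{loss}
\loss(v)=\frac1N\sum_{j=1}^N|(Lv-f)(\varphi_j)|^2,
\end{equation}
where $\varphi_1,\dots,\varphi_N$ are independent copies of $\Phi$, kept fixed during training.

For a network chosen in advance, the empirical loss is close to $\|Lv-f\|_\Phi^2$ \cite[Theorem~5.1]{M}. A trained network depends on the sample, and control over the whole trial class is the main problem left open in \cite[Sections~5.1 and~10]{M}. We ask how strong a guarantee for the trained network can be, and whether other test functions would permit a stronger one. For shallow networks of fixed width, both questions have exact asymptotic answers.

\subsection{Spurious neurons and the error law}

Let $\Omega=(0,1)^d$, and impose the boundary condition through the factor $\phi_1(x)=2^{d/2}\prod_j\sin(\pi x_j)$. Our trial class is
\begin{equation}\label{class}
\U_{r,B}=\Big\{\phi_1(x)\Big(a_0+\sum_{i=1}^ra_i\tanh(w_i\cdot x+b_i)\Big):\ a_i,b_i\in\R,\ |w_i|\le B\Big\}.
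\end{equation}
Only the slopes are bounded. We measure errors by $\|v\|\coloneqq\|Lv\|_\Phi$, which is equivalent to the $H_0^1(\Omega)$ norm, and write
\[
\sigma_m=\sigma_{m,B}(u)\coloneqq\inf_{v\in\U_{m,B}}\|u-v\|.
\]
Throughout the paper, $r\ge1$ is fixed and $B=B_N$ satisfies
\begin{equation}\label{regime}
\frac{d\log B}{N}\to\beta\in(0,\infty)\qquad\text{as }N\to\infty.
\end{equation}

A neuron can lower \eqref{loss} in two ways. It can help to approximate $u$. It can also become one of about $B^d$ almost orthogonal steep ridges, namely the one whose $N$ test values best match those of the current residual. Such a \emph{spurious neuron} multiplies the loss by $e^{-2\beta}$ and increases the error. We prove that a global minimiser splits into neurons of these two kinds. When $\sigma_r>0$, the number $m$ of useful neurons asymptotically minimises $e^{m\beta}\sigma_m$ over $m\le r$, and
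\begin{equation}\label{law}
\loss(\hat u)\simeq e^{-2(r-m)\beta}\sigma_m^2,\qquad
\|u-\hat u\|^2\simeq\big(2-e^{-2(r-m)\beta}\big)\sigma_m^2 .
\end{equation}
Here $\hat u$ is the trained network, and $\simeq$ means that the ratio tends to one in probability. The two quantities add up to $2\sigma_m^2$: what the spurious neurons remove from the loss is added to the squared error.

\subsection{Related work}

With deterministic test spaces, error bounds for variational PINNs have been obtained by interpolating the network \cite{BCP}, or by accounting for the part of the residual that the tests miss \cite{Rojas,UBZR}. Langer \cite{Langer} shows that losses built from finitely many evaluations can have minimisers arbitrarily far from the solution. In our regime the minimal loss is positive, and we compute the error of every almost minimiser. Balabanov and Nouy \cite{BN} give sufficient sample sizes for randomised residual minimisation over linear spaces and finite dictionaries. The guarantee studied here is the instance optimality in probability of Cohen, Dahmen and DeVore \cite{CDD}.

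The closest precedent for \eqref{law} is due to Gamarnik and Zadik \cite{GZ}. For sparse regression with binary coefficients, they find the optimal loss up to a constant factor, with an exponential gain for each falsely selected coordinate. Their concavity argument is reused in Proposition~\ref{prop_sharp}. For Gaussian designs, sharp recovery thresholds are proved in \cite{JKR,RXZ}. Price and Woodruff \cite{PW} use the capacity of a Gaussian channel to bound, up to constants, the number of arbitrary measurements needed in sparse recovery. Section~\ref{SecOpt} starts from their idea. The greedy step in Lemma~\ref{lemma_upper} is modelled on the encoder of \cite{VST}, and overfitting by surplus neurons in noisy regression was studied by Fukumizu \cite{Fuk}.

Networks with unrestricted output weights do not form a finite dictionary, because neurons can merge and cancel. The resulting limits are described in \cite{BGMP,Fer} for one-dimensional tanh networks and translated kernels. We also need to control the part of a network that escapes weakly to zero, in every dimension and up to the boundary. Proposition~\ref{prop_structure} does this. It is a profile decomposition in the spirit of G\'erard \cite{Ger}, in which cancellation is handled by the Bautin ideal method \cite{FY}. We know of no earlier exact error formula or sharp quasi-optimality constant for a variational PINN with trainable inner weights.

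\subsection{Main contributions}

For the class \eqref{class}, the exactly integrated loss \eqref{loss} and the regime \eqref{regime}, we prove the following.
\begin{itemize}
\item The law \eqref{law} holds in every dimension, for every isomorphism $L\colon H_0^1(\Omega)\to H^{-1}(\Omega)$, uniformly over solutions with $\sigma_r>0$ (Theorem~\ref{thm_law}).
\item The sharp constant $K$ in the bound $\|u-\hat u\|\le(K+o(1))\sigma_r$ is $(2e^{2r\beta}-1)^{1/2}$ (Corollary~\ref{cor_cea} and Proposition~\ref{prop_sharp}).
\item There is a solution $u\in C_c^\infty(\Omega)$ such that, for all but countably many $\beta$, the limiting error is eventually strictly increasing in $r$. Both the limiting loss and the best approximation error tend to zero as $r\to\infty$ (Theorem~\ref{thm_width}).
\item Among all methods that use $N$ non-adaptive linear tests and succeed with probability tending to one, the sharp constant is $e^{r\beta}$. An SV-PINN attains it after one extra linear least-squares solve (Theorem~\ref{thm_opt}).
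\end{itemize}

\subsection{Comments}

These constants can be read as sample sizes. For fixed $r$ and $B\to\infty$, the threshold for quasi-optimality with constant $K>1$ is
\[
N\sim\frac{2rd\log B}{\log\frac{K^2+1}{2}}\quad\text{for SV-PINNs},\qquad
N\sim\frac{rd\log B}{\log K}\quad\text{for the best method}.
\]
The ratio is at most $2$, and it tends to $2$ as $K\to1$. Hence no other test functions, even ones adapted to $L$, can save more than half of the sample. All of the possible saving is already available with the operator-independent law \eqref{Phi}.

The law also shows where uniform concentration fails. At the trained network, the true squared residual exceeds the empirical one by the factor $2e^{2(r-m)\beta}-1$. A decrease of the loss with the width is therefore not evidence of convergence.

\subsection{Paper structure}

Section~\ref{SecDef} fixes the setting. Section~\ref{SecGeo} describes the geometry of the trial class, and Section~\ref{SecLaw} deduces the error law. Section~\ref{SecEx} contains the two examples, and Section~\ref{SecOpt} treats arbitrary test functions. Section~\ref{SecDis} discusses the scope of the results. Two auxiliary lemmas are proved in the appendix.

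\section{Gaussian test functions on the cube}\label{SecDef}

Let $\Omega=(0,1)^d$ with $d\ge1$, and let $L\colon H_0^1(\Omega)\to H^{-1}(\Omega)$ be a bounded linear bijection. This includes variable coefficients, and Helmholtz operators away from resonance. Let $H$ be $H_0^1(\Omega)$ with the Hilbert norm
\[
\|v\|^2=\|Lv\|_\Phi^2=\sum_{k\ge1}(1+\lambda_k)^{-1}|(Lv)(\phi_k)|^2
\]
and inner product $\langle\cdot,\cdot\rangle$. We write $\ball$ for the closed unit ball of $\R^d$, and $\U_{m,\infty}=\bigcup_B\U_{m,B}$. Positive constants $c,C$ may change between occurrences and never depend on $N$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$.

Define $Gv=N^{-1/2}\big((Lv)(\varphi_j)\big)_{j\le N}\in\R^N$, so that
\[
\loss(v)=|G(u-v)|^2 .
\]
The functions $v_k=(1+\lambda_k)^{1/2}L^{-1}\phi_k$ form an orthonormal basis of $H$, and $(Gv)_j=N^{-1/2}\sum_kg_{jk}\langle v,v_k\rangle$ with independent standard Gaussian $g_{jk}$. Thus $Gv$ is a centred Gaussian vector with covariance $\|v\|^2I_N/N$, and orthogonal vectors have independent images.

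If $T$ is a Hilbert--Schmidt operator into $H$, then $\sum_kg_{jk}T^*v_k$ converges almost surely. So the series for $G$ converges simultaneously on the range of $T$, and $GT$ is bounded. Applied to multiplication by $\phi_1$ on $H^{d+1}(\Omega)$, this shows that $\loss$ is almost surely defined on all networks and continuous in their parameters. Its infimum need not be attained.

\begin{definition}
A \emph{trained network} is a random $\hat u\in\U_{r,B}$ such that w.h.p.\ $\loss(\hat u)\le(1+\gamma_N)\inf_{\U_{r,B}}\loss$, for some deterministic $\gamma_N\to0$. An \emph{$m$-neuron part} of a network is a network obtained from it by keeping at most $m$ of its neurons and changing $a_0$.
\end{definition}

For $t>0$, let
\[
\Psi_t(a,b)=\log(1+tb^2)+\frac{ta^2}{1+tb^2}.
\]

\begin{lemma}\label{lemma_gauss}
\textup{(i)} For each $N$, fix at most $e^{(\beta+1)N}$ Hilbert--Schmidt operators $T$ into $H$. Then w.h.p.\ all of them satisfy $\|GT\|\le2\sqrt{\beta+2}\,\|T\|_{\HS}$. In particular, this applies to vectors of $H$.

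\textup{(ii)} If $e,s\in H$ are orthogonal and $t,\kappa>0$, then
\[
\Prob\big(t|G(e-s)|^2\le\Psi_t(|Ge|,\|s\|)-2\kappa\big)\le e^{-\kappa N}.
\]
\end{lemma}

\begin{proof}
For $T\neq0$, the variable $Z=N\|GT\|_{\HS}^2/\|T\|_{\HS}^2$ is a convex combination of $\chi_N^2$ variables. Jensen's inequality gives $\E e^{Z/4}\le2^{N/2}$, and (i) follows from Markov's inequality and a union bound. For (ii), the vector $Gs$ is independent of $Ge$, and a Gaussian integral gives
\[
\E\big[e^{-Nt|G(e-s)|^2/2}\,\big|\,Ge\big]=e^{-N\Psi_t(|Ge|,\|s\|)/2}.
\]
Apply Markov's inequality conditionally on $Ge$.
\end{proof}

\section{The geometry of shallow tanh networks}\label{SecGeo}

This section is deterministic. It shows, by an upper and a lower bound, that a neuron of slope at most $B$ has about $B^d$ essentially different positions. For an affine function $z(x)=w\cdot x+b$, write $\psi_z=\phi_1\tanh z$. Define
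\[
\cQ v=v-\langle v,\phi_1\rangle_{L^2}\,\phi_1,\qquad \cD v=\phi_1\nabla(v/\phi_1),
\]
and extend $\phi_1$ and $\cD v$ by zero outside $\Omega$. Integration by parts for $v\in C_c^\infty(\Omega)$, followed by density, gives
\[
\|\cD v\|_{L^2}^2=\|\nabla v\|_{L^2}^2-\lambda_1\|v\|_{L^2}^2,\qquad v\in H.
\]
Since $\lambda_2>\lambda_1$, we have $c\|\cQ v\|\le\|\cD v\|_{L^2}\le C\|\cQ v\|$. Hence there is a bounded operator $\cS\colon L^2(\R^d;\R^d)\to H$ with $\cS\cD=\cQ$. Note that $\cD\psi_z=\phi_1\,w\sech^2z$.

\subsection{Decomposition into profiles}

The next result splits any network into groups of neurons. Each group is controlled by the norm of the whole network, however large the coefficients $a_i$ are.

\begin{proposition}\label{prop_structure}
There are a Hilbert space $X$ with orthonormal basis $(\mathsf e_l)$, operators $T_p\colon X\to H$ for $p\ge1$, and an index $p(z)\le C(1+|w|)^d$ for each affine function $z$, with the following properties.
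\begin{itemize}
\item[(a)] $\sum_l\sup_p\|T_p\mathsf e_l\|^2<\infty$.
\item[(b)] For each $\eps>0$, the number of indices $p$ with $\|T_p^*v\|_X>\eps\|v\|$ is bounded uniformly in $v\in H$.
\item[(c)] For each $k$ there is a constant $C_k$ such that, for every $v=a_0\phi_1+\sum_{i=1}^ka_i\psi_{z_i}$, the set $\{1,\dots,k\}$ has a partition into groups $I$ with
\[
\cQ\sum_{i\in I}a_i\psi_{z_i}=T_{p_I}F_I,\qquad p_I=p(z_{\min I}),\qquad\|F_I\|_X\le C_k\|v\|.
\]
\end{itemize}
\end{proposition}

We first attach coordinates to each neuron. Let $x_z$ minimise $|z|$ on $\bar\Omega$, and put
\[
h_z(x)=|z(x)|-|z(x_z)|=|w\cdot(x-x_z)|,\qquad x\in\bar\Omega.
\]
The second equality holds because either $z(x_z)=0$ or $z$ has constant sign on $\bar\Omega$. Let $\Aff$ be the group of invertible affine maps of $\R^d$.

\begin{lemma}\label{lemma_frames}
There are $A_1,A_2,\ldots\in\Aff$ with $A_p(\ball)\subset\bar\Omega$, and indices $p(z)\le C(1+|w|)^d$, such that
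\begin{equation}\label{frame}
c(1+|y|)\le1+h_z(Ay)\le C(1+|y|)\qquad\text{for }A=A_{p(z)},\ Ay\in\bar\Omega.
\end{equation}
Moreover, $\sup_p\#\{q:A_p^{-1}A_q\in\mathcal K\}<\infty$ for each compact $\mathcal K\subset\Aff$.
\end{lemma}

\begin{proof}
John's ellipsoid theorem, applied to the convex body $K=\{x\in\bar\Omega:h_z(x)\le1\}$, gives $A\in\Aff$ with $A(\ball)\subset K\subset A(d\ball)$. The affine function $y\mapsto w\cdot(Ay-x_z)$ is bounded by one on $\ball$, which gives the upper bound in \eqref{frame}. If $Ay\in\bar\Omega$ and $t=1+h_z(Ay)$, then $x_z$ and $x_z+(Ay-x_z)/t$ both lie in $K$. Hence $|y|\le3dt$, which gives the lower bound.

We now sort the functions $z$ into classes. Those with $|w|<1$ form one class. If $2^j\le|w|<2^{j+1}$ with $j\ge0$, write $h_z(x)=|w|\,|\omega\cdot x-t|$ with $(\omega,t)\in\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$. Cut this last set into at most $C2^{jd}$ cells of diameter at most $2^{-j}$, and form one class for each cell. Two members of a class satisfy $h_z\le2h_{z'}+C$, so one map $A$ serves the whole class. Listing these maps by increasing $j$ gives the bound on $p(z)$.

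Finally, fix a compact symmetric neighbourhood $\mathcal K_0$ of the identity in $\Aff$, and go through the list. Whenever $A\in A'\mathcal K_0$ for a map $A'$ already retained, discard $A$ and use $A'$ for its class. This changes only the constants in \eqref{frame}, and afterwards $A_p^{-1}A_q\notin\mathcal K_0$ for $p\ne q$. Choose a neighbourhood $\mathcal K_1$ of the identity with $\mathcal K_1^{-1}\mathcal K_1\subset\mathcal K_0$. For given $p$, each left translate of $\mathcal K_1$ contains at most one $A_p^{-1}A_q$, and finitely many translates cover $\mathcal K$.
\end{proof}

The operators $U_AF=|\det A|^{-1/2}F\circ A^{-1}$ are unitary on $L^2(\R^d)$, and $U_AU_{A'}=U_{AA'}$. For $F,F'\in L^2(\R^d)$,
\begin{equation}\label{mixing}
\langle F,U_AF'\rangle_{L^2}\to0\quad\text{as $A$ leaves every compact subset of $\Aff$.}
\end{equation}
It suffices to check this for bounded functions with compact support. For these, the inner product is at most $C\prod_i\min(s_i,1/s_i)^{1/2}$, where the $s_i$ are the singular values of the linear part of $A$. It vanishes if the $s_i$ stay bounded and the translation part is large.

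\begin{proof}[Proof of Proposition~\ref{prop_structure}]
Let $W_p(y)=\phi_1(A_py)/\phi_1(A_p0)$. The function $\phi_1^{1/d}$ is concave on $\bar\Omega$, being a geometric mean of concave functions. Since $A_p(\ball)\subset\bar\Omega$, concavity along lines through the origin gives
\begin{equation}\label{weight}
(1-|y|)_+^d\le W_p(y)\le(1+|y|)^d .
\end{equation}
Let $X$ be the space of $F\colon\R^d\to\R^d$ with $\|F\|_X=\|(1+|y|^2)^dF\|_{H^d(\R^d)}<\infty$, and set
\[
T_pF=\cS\,U_{A_p}(W_pF).
\]
By Sobolev embedding,
\begin{equation}\label{decay}
|F(y)|\le C(1+|y|)^{-2d}\|F\|_X .
\end{equation}

\emph{Proof of (a).} By \eqref{decay}, any orthonormal basis satisfies $\sum_l|\mathsf e_l(y)|^2\le C(1+|y|)^{-4d}$. By \eqref{weight}, the sum in (a) is then at most $C\int(1+|y|)^{-2d}\,dy<\infty$.

\emph{Proof of (b).} Fix $F\in X$, and put $f_p=U_{A_p}(W_pF)$ and $g=(1+|y|)^d|F|\in L^2$. Then $|\langle f_p,f_q\rangle_{L^2}|\le\langle g,U_{A_p^{-1}A_q}g\rangle_{L^2}$. Join $p\neq q$ by an edge if $|\langle f_p,f_q\rangle_{L^2}|>\eps^2/2$. By \eqref{mixing} and Lemma~\ref{lemma_frames}, this graph has bounded degree.

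Suppose that a unit vector of $L^2$ has inner product larger than $\eps$ in modulus with $k$ of the $f_p$, no two of them adjacent. With suitable signs,
\[
k^2\eps^2\le\Big\|\sum\pm f_p\Big\|_{L^2}^2\le k\|g\|_{L^2}^2+k^2\eps^2/2,
\]
so $k\le2\|g\|_{L^2}^2/\eps^2$. As the degree is bounded, the total number of such indices is bounded too. Now
\[
\|T_p^*v\|_X^2=\sum_l\langle\cS^*v,U_{A_p}(W_p\mathsf e_l)\rangle_{L^2}^2 .
\]
By (a), the tail of this series is small uniformly in $p$ and in $\|v\|\le1$. Applying the preceding bound to the finitely many remaining terms proves (b).

\emph{Proof of (c).} If (c) fails for some $k$, there are networks $v_n$, with data $a_{i,n}$ and $z_{i,n}$, for which no partition works with the constant $n$. We find a subsequence along which one constant works. Constants below may depend on this subsequence.

Write $A_{i,n}=A_{p(z_{i,n})}$. We may assume that each sequence $A_{i,n}^{-1}A_{j,n}$ either converges in $\Aff$ or leaves every compact set. Convergence is an equivalence relation on $\{1,\dots,k\}$, and we take its classes as the groups. For a group $I$, let $A_{I,n}=A_{\min I,n}$, and let $W_{I,n}$ be the corresponding weight. We claim that, along a further subsequence, there are $F_{I,n}\in X$ with
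\begin{equation}\label{claim}
\begin{gathered}
f_{I,n}\coloneqq\cD\sum_{i\in I}a_{i,n}\psi_{z_{i,n}}=U_{A_{I,n}}(W_{I,n}F_{I,n}),\\
\|F_{I,n}\|_X\le C\|F_{I,n}\|_{L^2(\ball/2)} .
\end{gathered}
\end{equation}
Assume this for the moment. By \eqref{weight}, $\|F_{I,n}\|_X\le C\|f_{I,n}\|_{L^2}$. By \eqref{decay}, it follows that $|f_{I,n}|\le C\|f_{I,n}\|_{L^2}\,U_{A_{I,n}}g_0$, where $g_0=(1+|y|)^{-d}\in L^2$. For $I\ne I'$, \eqref{mixing} now gives
\[
\langle f_{I,n},f_{I',n}\rangle_{L^2}=o(1)\,\|f_{I,n}\|_{L^2}\|f_{I',n}\|_{L^2}.
\]
Therefore $\sum_I\|f_{I,n}\|_{L^2}^2\le2\|\cD v_n\|_{L^2}^2\le C\|v_n\|^2$ for large $n$. Applying $\cS$ to \eqref{claim} gives (c) with a fixed constant, which is the desired contradiction.

\emph{Proof of \eqref{claim}.} Fix $I$, and let $\Omega_n=A_{I,n}^{-1}\bar\Omega\supset\ball$. For $i\in I$, the bounds \eqref{frame} hold for $z_{i,n}$ with $A=A_{I,n}$, with constants independent of $n$. After changing the signs of $a_{i,n}$ and $z_{i,n}$ if necessary, write
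\[
z_{i,n}(A_{I,n}y)=\xi_{i,n}\cdot y+\alpha_{i,n},\qquad\alpha_{i,n}\ge0.
\]
Then $h_{z_{i,n}}(A_{I,n}y)=|\xi_{i,n}\cdot(y-y_{i,n})|$, where $A_{I,n}y_{i,n}=x_{z_{i,n}}$. The lower bound in \eqref{frame} at $y=y_{i,n}$ shows that $y_{i,n}$ is bounded. The upper bound on $\ball$ shows that $\xi_{i,n}$ is bounded. So we may assume that
\[
\xi_{i,n}\to\xi_i,\qquad q_{i,n}\coloneqq e^{-2\alpha_{i,n}}\to q_i\in[0,1].
\]
On $\Omega_n$ we have $|\xi_{i,n}\cdot y|\ge c|y|-C$. If $q_i=0$, then for large $n$ the function $z_{i,n}$ is positive on $\bar\Omega$ and minimal at $x_{z_{i,n}}$, so this bound holds without the absolute value. Hence, for suitable $c_0,C_0>0$ and after dropping finitely many $n$, the unit neighbourhood of $\bigcup_n\Omega_n$ lies in
\[
\Sigma=\bigcap_{i\in I:\,q_i>0}\{|\xi_i\cdot y|>c_0|y|-C_0\}\ \cap\bigcap_{i\in I:\,q_i=0}\{\xi_i\cdot y>c_0|y|-C_0\}.
\]
Mollifying an indicator function gives a smooth $\chi$, bounded together with each derivative, that is supported in $\Sigma$ and equals one on every $\Omega_n$.

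Let $\Theta(y;\xi,q)=e^{-2\xi\cdot y}(1+qe^{-2\xi\cdot y})^{-2}$, so that $\sech^2(\xi\cdot y+\alpha)=4q\,\Theta(y;\xi,q)$ when $q=e^{-2\alpha}$. The identity in \eqref{claim} then holds with
\[
F_{I,n}=\chi\sum_{i\in I}c_{i,n}\,\Theta(\cdot\,;\xi_{i,n},q_{i,n})
\]
for suitable vectors $c_{i,n}\in\R^d$.

Let $(y,\xi,q)$ be complex and within a small fixed distance of $\Sigma\times\{(\xi_i,q_i)\}$. For large $|y|$ we have $|\operatorname{Re}\xi\cdot y|\ge c_0|y|/2$, and this real part is positive if $q_i=0$. So either $|qe^{-2\xi\cdot y}|\le1/2$ and the real part is positive, or $|qe^{-2\xi\cdot y}|\ge2$ and $|q|\ge q_i/2>0$. For bounded $y$, the denominator of $\Theta$ stays away from zero by continuity. Thus $\Theta$ is holomorphic on this neighbourhood, and $|\Theta|\le Ce^{-c_0|y|}$ there. By Cauchy's estimates, the map
\[
(c_i,\xi_i',q_i')_{i\in I}\mapsto\chi\sum_{i\in I}c_i\,\Theta(\cdot\,;\xi_i',q_i')\in X
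\]
is real-analytic near $(0,\xi_i,q_i)_{i\in I}$. Each of its Taylor coefficients is $\chi$ times a real-analytic function on $\R^d$. Since $\chi=1$ on $\ball$, restriction to $\ball/2$ is injective on their span. The inequality in \eqref{claim} is homogeneous in $(c_{i,n})_{i\in I}$, so we may rescale these vectors to tend to zero. It then follows from Lemma~\ref{lemma_analytic}.
\end{proof}

\subsection{Almost orthogonal neurons}

The matching lower bound rests on the Fourier slice computation familiar from ridgelet analysis \cite{Can}. We write $P_V$ for the orthogonal projection of $H$ onto $V$.

\begin{proposition}\label{prop_rich}
For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for $B\ge1$.
\begin{itemize}
\item[(i)] If $\dim V\le c_\eta B^d$, then some $\psi\in\U_{1,B}$ satisfies $\|\psi\|=1$ and $\|P_V\psi\|\le\eta$.
\item[(ii)] Given $e_0\in H$, there are $n=\lfloor c_\eta B^d\rfloor$ orthonormal vectors $e_1,\dots,e_n$, orthogonal to $e_0$, and $\psi_1,\dots,\psi_n\in\U_{1,B}$ with $\|e_j-\psi_j\|\le2\eta$.
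\end{itemize}
\end{proposition}

\begin{proof}
Let $\bar x$ be the centre of $\Omega$, and draw $(\omega,t)$ uniformly from $\mathbb S^{d-1}\times[-1/4,1/4]$. Put $z(x)=B(\omega\cdot(x-\bar x)-t)$ and $\psi=B^{-1/2}\cQ\psi_z$. With $\kappa=\sech^2$, we have $\cD\psi=B^{1/2}\phi_1\,\omega\,\kappa(z)$. The slab $\{|z|\le1\}$ meets $[1/8,7/8]^d$ in volume at least $c/B$, so $\|\psi\|\ge c$.

Write $\kappa=\kappa_1+\kappa_2$, where $\widehat\kappa_2$ is the restriction of $\widehat\kappa$ to $[-\delta,\delta]$, and split $\psi=\cS\cD\psi=\psi^{(1)}+\psi^{(2)}$ accordingly. Then $\|\psi^{(2)}\|^2\le C\|\kappa_2\|_{L^2(\R)}^2\le C\delta$. For a unit vector $v\in H$, put $g=\phi_1\cS^*v$, so that $\|g\|_{L^2}\le C$ and
\[
\langle\psi^{(1)},v\rangle=B^{1/2}\int\omega\cdot g(x)\,\kappa_1(z(x))\,dx.
\]
Plancherel's theorem in $t$, followed by polar coordinates, gives
\[
\E\langle\psi^{(1)},v\rangle^2\le\frac CB\int_{\mathbb S^{d-1}}\int_{|s|\ge\delta B}|\widehat g(s\omega)|^2\,ds\,d\omega\le C\delta^{1-d}B^{-d}.
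\]
Summing over an orthonormal basis of $V$, we get $\E\|P_V\psi\|^2\le C\delta$ whenever $\dim V\le\delta^dB^d$. Take $\delta$ to be a small multiple of $\eta^2$, and normalise a suitable realisation of $\psi$. This proves (i).

For (ii), let $\psi_j$ be given by (i) with $V=\operatorname{span}(e_0,\dots,e_{j-1})$, and let $e_j$ be the normalisation of $\psi_j-P_V\psi_j$.
\end{proof}

\section{The error of trained networks}\label{SecLaw}

The solution in the next theorem may vary arbitrarily with $N$, so the conclusion is uniform in $u$.

\begin{theorem}\label{thm_law}
Assume \eqref{regime}, and let $u=u_N\in H$ be deterministic with $\sigma_r>0$. Put
\[
\ell=\min_{0\le m\le r}e^{-2(r-m)\beta}\sigma_m^2 .
\]
Then $\inf_{\U_{r,B}}\loss\simeq\ell$. For every trained network $\hat u$, there are a random $m\in\{0,\dots,r\}$ and an $m$-neuron part $\hat u^\flat$ of $\hat u$ such that
\begin{gather*}
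e^{-2(r-m)\beta}\sigma_m^2\simeq\ell,\qquad\|u-\hat u^\flat\|\simeq\sigma_m,\\
\|u-\hat u\|^2\simeq\big(2-e^{-2(r-m)\beta}\big)\sigma_m^2,
\end{gather*}
and $\|\hat u-\hat u^\flat\|_{L^2}/\sigma_r\to0$ in probability.
\end{theorem}

The proof needs two lemmas. The first shows that each spurious neuron can gain the factor $e^{-2\beta}$.

\begin{lemma}\label{lemma_upper}
Under the hypotheses of Theorem~\ref{thm_law}, for each $m\le r$ and $\eta>0$, w.h.p.
\[
\inf_{\U_{r,B}}\loss\le\big(e^{-2(r-m)\beta}+\eta\big)\sigma_m^2 .
\]
\end{lemma}

\begin{proof}
The trial classes are cones, so we may assume $\sigma_m=1$. Fix $0<\eps<\min(\beta,1)$ and $v_0\in\U_{m,B}$ with $\|u-v_0\|\le1+\eps$. W.h.p.\ the vector $x_0=G(u-v_0)$ satisfies $|x_0|\le1+2\eps$, which settles the case $m=r$. Otherwise let $k=r-m$. Take $e_j$ and $\psi_j$ from Proposition~\ref{prop_rich}(ii), with parameter $\eps$ and $e_0=u-v_0$. Divide the indices into $k$ blocks, each of size $e^{(\beta+o(1))N}$.

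For $i=1,\dots,k$, choose the index $j_i$ in block $i$ for which the line $\R\,Ge_{j_i}$ makes the least angle with $x_{i-1}$. Let $x_i=x_{i-1}-t_iGe_{j_i}$ be the component of $x_{i-1}$ orthogonal to that line. The vectors $Ge_j$ of block $i$ are independent, isotropic, and independent of $x_{i-1}$. The squared sine of each angle has the $\mathrm{Beta}(\frac{N-1}2,\frac12)$ law. So for $N\ge3$, the sine is at most $\kappa\coloneqq e^{-\beta+\eps}$ with probability at least $\kappa^N/N$. Given the size of the block, w.h.p.\ $|x_i|\le\kappa|x_{i-1}|$.

The choice of $j_i$ uses only directions, which are independent of lengths. Hence w.h.p.\ $|Ge_{j_i}|\ge1/2$ and $|t_i|\le6$. By Lemma~\ref{lemma_gauss}(i), w.h.p.\ $|G(e_j-\psi_j)|\le C\eps$ for all $j$, with $C$ depending only on $\beta$. The network $v=v_0+\sum_it_i\psi_{j_i}\in\U_{r,B}$ therefore satisfies
\[
\loss(v)^{1/2}\le\kappa^k(1+2\eps)+6kC\eps .
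\]
Take $\eps$ small.
\end{proof}

The second lemma shows that no network gains more, and it relates the gain to the size of the spurious part.

\begin{lemma}\label{lemma_lower}
Let $u\in H$ and $v_0\in\U_{r,B}$ be deterministic, possibly depending on $N$, with $\|u-v_0\|\le2$. Fix $t,R,\eta>0$. W.h.p., every $v\in\U_{r,B}$ with $\|v-v_0\|\le R$ has an $m$-neuron part $v^\flat$, for some $m\le r$, such that $a=\|u-v^\flat\|$ and $b=\|v-v^\flat\|$ satisfy
\begin{gather}
t\,\loss(v)\ge\Psi_t(a,b)-2(r-m)\beta-\eta,\label{key}\\
\big|\,\|u-v\|^2-a^2-b^2\big|\le\eta,\qquad\|v-v^\flat\|_{L^2}\le\eta.\label{pyth}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$. Constants $C$ may depend on $r,\beta,t,R$, but only $C_\eps$ may depend on $\eps$.

\emph{Discretisation.} Apply Proposition~\ref{prop_structure}(c) to $v-v_0$, listing the neurons of $v_0$ first. This gives at most $2r$ groups and
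\[
v-v_0=\alpha\phi_1+\sum_IT_{p_I}F_I,\qquad|\alpha|\le C,\quad\|F_I\|_X\le C,
\]
where $p_I\le\bar p\coloneqq C(1+B)^d=e^{(\beta+o(1))N}$. By (a), there is an orthogonal projection $\Pi$ of finite rank on $X$ with $\|T_p(1-\Pi)\|_{\HS}\le\eps$ for all $p$. Fix finite $\eps$-nets of $[-C,C]$ and of the ball of radius $C$ in $\Pi X$. To \emph{round} the decomposition is to replace $\alpha$ and $F_I$ by the net points nearest to $\alpha$ and $\Pi F_I$. By Lemma~\ref{lemma_gauss}(i), w.h.p.
\[
|G\phi_1|+|G(u-v_0)|+\|GT_p\|\le C,\qquad\|GT_p(1-\Pi)\|\le C\eps
\]
for all $p\le\bar p$. On this event, rounding changes each term, and its image under $G$, by at most $C\eps$.

\emph{Selection of the spurious groups.} We define deterministic sets of indices $P_0\subset\dots\subset P_{2r+1}$. Let $P_0$ consist of the indices $p(z)$ of the neurons of $v_0$, together with all $p$ for which $T_p\colon X\to L^2(\Omega)$ has norm larger than $\eps$. There are finitely many of the latter, because $T_p^*\to0$ strongly by (b) and the embedding $H\subset L^2(\Omega)$ is compact. Given $P_j$, let $\mathcal E_j$ be the set of vectors
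\[
u-v_0-\alpha'\phi_1-\sum_iT_{p_i}F_i'
\]
with at most $2r$ terms in the sum, with $p_i\in P_j$, and with $\alpha'$ and $F_i'$ in the nets. Put
\[
P_{j+1}=P_j\cup\{p:\|T_p^*e\|_X>\eps\|e\|\text{ for some }e\in\mathcal E_j\}.
\]
By (b), all these sets have at most $C_\eps$ elements. In particular, w.h.p.\ $\big||Ge|-\|e\|\big|\le\eps\|e\|$ for every $e\in\bigcup_j\mathcal E_j$.

Given $v$, the pigeonhole principle provides $j\le2r$ such that no $p_I$ lies in $P_{j+1}\setminus P_j$. Call $I$ \emph{spurious} if $p_I\notin P_{j+1}$, and let $k$ be the number of spurious groups. Such a group contains no neuron of $v_0$, since otherwise $p_I\in P_0$. Hence, with
\[
s=\sum_{I\text{ spurious}}T_{p_I}F_I,\qquad v^\flat=v-s,\qquad m=r-k,
\]
the network $v^\flat$ is an $m$-neuron part of $v$. The definition of $P_0$ gives $\|s\|_{L^2}\le C\eps$.

Rounding turns $u-v^\flat$ into some $e\in\mathcal E_j$. By the definition of $P_{j+1}$, the rounded $s$ has a component along $e$ of norm at most $C\eps$. Remove this component to obtain $s'\perp e$. The vectors $u-v^\flat-e$ and $s-s'$, and their images under $G$, have norm at most $C\eps$. The vectors $e$ and $s'$, and their images, have norm at most $C$. This proves \eqref{pyth} for small $\eps$.

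\emph{Union bound.} For given $k$, the pair $(e,s')$ lies in a deterministic set of at most $C_\eps\bar p^{\,k}$ orthogonal pairs. Apply Lemma~\ref{lemma_gauss}(ii) with $\kappa=k\beta+\eps$. W.h.p., for all $k\le r$ and all these pairs,
\[
t|G(e-s')|^2\ge\Psi_t(|Ge|,\|s'\|)-2k\beta-2\eps.
\]
Replacing $|G(e-s')|^2$, $|Ge|$ and $\|s'\|$ by $\loss(v)$, $a$ and $b$ costs at most $C\eps$. This proves \eqref{key} for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_law}]
Normalise $\sigma_r=1$, so that $e^{-2r\beta}\le\ell\le1$. Arguing along subsequences, we may assume that $\ell\to\ell_\infty$. By Lemma~\ref{lemma_upper}, $\inf\loss\le\ell+o(1)$ in probability.

We first show that networks with small loss stay in a bounded set. Apply Lemma~\ref{lemma_lower} with width $2r$, $u=v_0=0$, $R=1$ and $\eta=1/2$. The inequality $x\ge\log(1+x)$ gives $\Psi_t(a,b)\ge\log(1+t(a^2+b^2))$. So w.h.p.\ every unit vector $v\in\U_{2r,B}$ satisfies
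\[
t|Gv|^2\ge\log(1+t/2)-4r\beta-1/2 .
\]
Fixing $t$ large, we obtain $|Gv|\ge c\|v\|$ on $\U_{2r,B}$. Now return to the given $u$, and choose $v_0\in\U_{r,B}$ with $\|u-v_0\|\le2$. W.h.p.\ $|G(u-v_0)|\le3$, and then every $v\in\U_{r,B}$ with $\loss(v)\le4$ satisfies $\|v-v_0\|\le R\coloneqq5/c$.

Apply Lemma~\ref{lemma_lower} again, with this $R$ and $t=1/\ell_\infty$. With $x=a^2/(\ell_\infty+b^2)$, we have $\Psi_t(a,b)=\log(a^2/\ell_\infty)+x-\log x$. So \eqref{key} becomes
\begin{equation}\label{three}
\frac{\loss(v)}{\ell_\infty}\ge1+\log\frac{a^2}{\sigma_m^2}+\log\frac{e^{-2(r-m)\beta}\sigma_m^2}{\ell}+(x-1-\log x)-\eta-o(1).
\end{equation}
Each of the three middle terms is non-negative, the first because $v^\flat\in\U_{m,B}$. Since $\eta$ is arbitrary, $\inf\loss\simeq\ell$.

For $v=\hat u$, the left-hand side of \eqref{three} tends to one. Letting $\eta\to0$ slowly with $N$, we see that the three terms tend to zero in probability. Thus $a\simeq\sigma_m$ and $e^{-2(r-m)\beta}\sigma_m^2\simeq\ell$, and in particular $a$ is bounded w.h.p. Also $x\to1$, so $b^2=\sigma_m^2-\ell+o(1)$. By \eqref{pyth},
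\[
\|u-\hat u\|^2=2\sigma_m^2-\ell+o(1),\qquad\|\hat u-\hat u^\flat\|_{L^2}=o(1)
\]
in probability, which completes the proof.
\end{proof}

\begin{corollary}\label{cor_cea}
Under the hypotheses of Theorem~\ref{thm_law}, for each $\eta>0$, w.h.p.
\[
\|u-\hat u\|^2\le(2e^{2r\beta}-1+\eta)\,\sigma_r^2,\qquad\|u-\hat u^\flat\|^2\le(e^{2r\beta}+\eta)\,\sigma_r^2 .
\]
\end{corollary}

\begin{proof}
The left-hand sides are asymptotic to $(2e^{2(r-m)\beta}-1)\ell$ and $e^{2(r-m)\beta}\ell$, and $\ell\le\sigma_r^2$.
\end{proof}

\section{Examples in \texorpdfstring{$(0,1)^d$}{the cube}}\label{SecEx}

In both examples the solution is smooth and does not depend on $N$. Then $\sigma_{m,B}(u)$ converges to $s_m\coloneqq\sigma_{m,\infty}(u)$.

\subsection{Example 1: every neuron is spurious}

\begin{proposition}\label{prop_sharp}
Assume \eqref{regime} and let $K<(2e^{2r\beta}-1)^{1/2}$. There is $u\in H\cap C^\infty(\bar\Omega)$ with $s_r>0$ such that, for every trained network, w.h.p.\ $m=0$ in Theorem~\ref{thm_law} and $\|u-\hat u\|>K\sigma_r$.
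\end{proposition}

\begin{proof}
Fix $\beta'\in(0,\beta)$, and define $\delta>0$ by $1+r/\delta^2=e^{2r\beta'}$. Choose $M>r$ and numbers $c_1=\dots=c_r=1\ge c_{r+1}=\dots=c_M>0$ with $\sum_{i>r}c_i^2=\delta^2$.

Given $\eps>0$, we choose unit vectors $\psi_1,\dots,\psi_M\in\U_{1,\infty}$ in turn. Each set $P_i=\{p:\|T_p^*\psi_i\|_X>\eps\}$ is finite, by Proposition~\ref{prop_structure}(b). The operators $T_p$ are compact, so Proposition~\ref{prop_rich}(i) lets us choose $\psi_i$ with $P_i$ disjoint from $P_1,\dots,P_{i-1}$. We can also make its inner products with $\phi_1,\psi_1,\dots,\psi_{i-1}$ at most $\eps$ in modulus. Let $u=\sum_ic_i\psi_i$. We claim that
\begin{equation}\label{profile}
s_m^2=r-m+\delta^2+O(\eps),\qquad0\le m\le r.
\end{equation}
The network $\sum_{i\le m}\psi_i$ gives the upper bound. For the lower bound, it suffices to consider $v\in\U_{m,\infty}$ with $\|v\|\le2\|u\|$. Its decomposition in Proposition~\ref{prop_structure}(c) has at most $m$ groups. Since the $P_i$ are disjoint, $\langle v,\psi_i\rangle=O(\eps)$ for all but at most $m$ values of $i$. Pairing $u-v$ with the sum of $c_i\psi_i$ over the non-exceptional values proves \eqref{profile}.

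The function $m\mapsto\log(r-m+\delta^2)+2m\beta'$ is concave and takes equal values at $0$ and $r$. As $\beta>\beta'$, for small $\eps$ the unique minimiser of $e^{2m\beta}s_m^2$ over $m\le r$ is $m=0$. By Theorem~\ref{thm_law},
\[
\frac{\|u-\hat u\|^2}{\sigma_r^2}\to(2-e^{-2r\beta})\frac{s_0^2}{s_r^2}=(2-e^{-2r\beta})\,e^{2r\beta'}+O(\eps)
\]
in probability. Take $\beta'$ close to $\beta$, and then $\eps$ small.
\end{proof}

For small $\eps$, the trained network in this example is further from $u$ than the zero function is. Yet the trial class contains networks with relative error close to $e^{-r\beta}$.

\subsection{Example 2: wider networks are worse}

\begin{theorem}\label{thm_width}
There is $u\in C_c^\infty(\Omega)$, with $s_m>0$ for all $m$ and $s_m\to0$, that has the following property. For every $\beta>0$ outside a countable set, there is an integer $m_\beta\ge0$ such that, under \eqref{regime}, trained networks of any fixed width $r\ge\max(m_\beta,1)$ satisfy
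\[
\loss(\hat u)\to e^{-2(r-m_\beta)\beta}s_{m_\beta}^2,\qquad
\|u-\hat u\|^2\to\big(2-e^{-2(r-m_\beta)\beta}\big)s_{m_\beta}^2
\]
in probability. For all large $\beta$, this holds with $m_\beta=0$.
\end{theorem}

\begin{proof}
Take $u$ from Lemma~\ref{lemma_slow}, so that $s_m\ge c\exp(-C\log^2(m+2))$. Shallow tanh networks are dense in $C^1(\bar\Omega)$ \cite{Hor}. Approximating $u/\phi_1$ therefore shows that $s_m\to0$.

For each $\beta>0$, the sequence $e^{m\beta}s_m$ tends to infinity, so it has a minimiser $m_\beta$. Two given terms coincide for at most one $\beta$, so the minimiser is unique outside a countable set. It equals zero once $\beta>\sup_{m\ge1}m^{-1}\log(s_0/s_m)$, and this supremum is finite. For $r\ge m_\beta$, Theorem~\ref{thm_law} forces $m=m_\beta$ w.h.p.\ and gives both limits.
\end{proof}

As the width grows beyond $m_\beta$, the limiting loss tends to zero geometrically, while the limiting error increases from $s_{m_\beta}$ to $\sqrt2\,s_{m_\beta}$.

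\section{Arbitrary test functions}\label{SecOpt}

The loss \eqref{loss} involves $f$ only through the numbers $f(\varphi_1),\dots,f(\varphi_N)$. We now compare SV-PINNs with every method that has this feature.

\begin{definition}
A \emph{method with $N$ tests} draws $N$ linear functionals, with any joint law that does not depend on $f$, and evaluates them at $f=Lu$. It returns some $\tilde u\in H$, which is a measurable function of these values and of its own randomness. It may depend on $L$, $r$ and $B$. A sequence of methods, indexed by $N$, is \emph{$K$-quasi-optimal} if
\[
\sup_{u:\ \sigma_r>0}\Prob\big(\|u-\tilde u\|>K\sigma_r\big)\to0.
\]
\end{definition}

The \emph{refitted SV-PINN} sets aside $\lceil\sqrt N\rceil$ of the $N$ test functions and trains $\hat u$ on the others. It then freezes the $w_i$ and $b_i$, and minimises the loss of the held-out test functions over $a_0,\dots,a_r$.

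\begin{theorem}\label{thm_opt}
Assume \eqref{regime}.
\begin{itemize}
\item[(i)] The refitted SV-PINN is $K$-quasi-optimal for every $K>e^{r\beta}$.
\item[(ii)] No sequence of methods with $N$ tests is $K$-quasi-optimal for any $0<K<e^{r\beta}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Removing $\lceil\sqrt N\rceil$ test functions does not change $\beta$. Let $V$ be spanned by $\phi_1$ and the trained neurons $\psi_{z_i}$. The space $V+\R u$ has dimension at most $r+2$ and is independent of the held-out sample. By the law of large numbers, the held-out empirical norm is $(1+o(1))\|\cdot\|$ uniformly on this space, in probability. So the error after refitting is at most $(1+o(1))\operatorname{dist}(u,V)$. Since $\hat u^\flat\in V$, Corollary~\ref{cor_cea} gives the claim.
\end{proof}

For (ii), we hide $r$ neurons in Gaussian noise, following the idea of \cite{PW}. A method that beats $e^{r\beta}$ must locate at least one of them, whereas the capacity of the Gaussian channel only forbids locating all $r$. We close this gap by replacing each located neuron with a known decoy and running the method again.

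\begin{proof}[Proof of (ii)]
Suppose that such methods exist. Choose $\delta>0$ with $K^2<1+r/\delta^2<e^{2r\beta}$, and then $\eta,\gamma\in(0,1)$ with
\begin{equation}\label{gap}
K^2(\delta+3r\eta)^2\le r+\delta^2-3\gamma.
\end{equation}
Take $e_1,\dots,e_n$ from Proposition~\ref{prop_rich}(ii) with $e_0=0$, so that $n=e^{(\beta+o(1))N}$. By Ramsey's theorem, there is $M=M(r)$ such that every colouring of the $r$-subsets of $\{1,\dots,M\}$ with $r$ colours has a monochromatic set of $3r$ elements.

\emph{Random solutions.} Let $j_1,\dots,j_M$ be uniform on $\{1,\dots,n\}$, and let $\zeta=n^{-1/2}\sum_jg_je_j$ with standard Gaussian $g_j$, all independent. For each $r$-subset $S$ of $\{1,\dots,M\}$, put
\[
u_S=\sum_{i\in S}e_{j_i}+\delta\zeta.
\]
Then $\|\zeta\|\to1$, $\langle u_S,\zeta\rangle\to\delta$ and $\|u_S\|^2\to r+\delta^2$ in probability. W.h.p.\ $\sigma_{r,B}(u_S)\le\delta+3r\eta$.

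We also have $\sigma_{r,B}(u_S)>0$ w.h.p. Indeed, $\E\|T_p^*\zeta\|_X^4\le C/n^2$, so the maximum of $\|T_p^*\zeta\|_X$ over $p\le C(1+B)^d$ tends to zero in probability, as does $\langle\phi_1,\zeta\rangle$. By Proposition~\ref{prop_structure}(c), $\langle v,\zeta\rangle=o(1)\|v\|$ uniformly on the closure of $\U_{r,B}$, and this excludes $u_S$.

Let $\tilde u_S$ be the output for $u_S$, with the same randomness of the method for all $S$. By \eqref{gap}, w.h.p.\ $\|u_S-\tilde u_S\|^2\le\|u_S\|^2-2\gamma$ for all $S$. By Fubini's theorem, we may fix the randomness of the method so that this remains true w.h.p. On this event $\tilde u_S\ne0$ and
\begin{equation}\label{corr}
\langle u_S,\tilde u_S\rangle\ge\gamma+\tfrac12\|\tilde u_S\|^2\ge\sqrt{2\gamma}\,\|\tilde u_S\|.
\end{equation}

\emph{The method locates one neuron.} On $\operatorname{span}(e_1,\dots,e_n)$, the tests are given by an $N\times n$ matrix. After enlarging its row space to dimension $N$ and changing basis in that space, we may assume that its columns $\mathbf a_j$ satisfy $n^{-1}\sum_j\mathbf a_j\mathbf a_j^{T}=I_N$. Then $\tilde u_S$ is a function of
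\[
Y_S=\sum_{i\in S}\mathbf a_{j_i}+\delta Z,\qquad Z=n^{-1/2}\sum_jg_j\mathbf a_j,
\]
and $Z$ is a standard Gaussian vector in $\R^N$. The component of $\zeta$ in the kernel of the matrix is independent of $Y_S$, and its variance in any direction is at most $1/n$. The other component has mean squared norm $N/n$. Hence $\langle\zeta,\tilde u_S\rangle=o(1)\|\tilde u_S\|$ in probability. By \eqref{corr}, w.h.p.\ every $S$ contains some $i$ for which $j_i$ lies in
\[
\Lambda(Y_S)\coloneqq\big\{j:\langle e_j,\tilde u_S\rangle>\sqrt\gamma\,\|\tilde u_S\|/r\big\}.
\]
By Bessel's inequality, this list has at most $r^2/\gamma$ elements, whatever the data are.

\emph{Decoys locate all the neurons.} For an $r$-subset $S_0$, consider the following procedure. It knows $Y_{S_0}$ and the decoys $(j_i)_{i\notin S_0}$, and it guesses $(j_i)_{i\in S_0}$ in $r$ steps. At each step, let $S'\subset S_0$ be the set of positions not yet guessed, and pick an $r$-subset $S$ with $S\cap S_0=S'$. From $Y_{S_0}$, subtract the columns already guessed and add the columns $\mathbf a_{j_i}$ for $i\in S\setminus S_0$. If the earlier guesses were correct, the result is $Y_S$. Assign an element of its list $\Lambda$ to a position in $S'$. Let $\Gamma_{S_0}$ be the set of outcomes over all choices. It has at most $D=(2^Mr^3/\gamma)^r$ elements.

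We claim that w.h.p.\ $(j_i)_{i\in S_0}\in\Gamma_{S_0}$ for some $S_0$. Colour each $S$ by the rank in $S$ of the first $i$ with $j_i\in\Lambda(Y_S)$. Take a monochromatic set of $3r$ elements, of colour $\rho$, and let $S_0$ be its middle third. Given a non-empty $S'\subset S_0$, add $\min(\rho-1,r-|S'|)$ elements from the first third, and complete to an $r$-set $S$ from the last third. The element of rank $\rho$ in $S$ then lies in $S'$. So a correct guess is available at every step, which proves the claim.

\emph{Sphere packing.} Fix $\eps\in(0,1)$. Since $\E|\mathbf a_{j_i}|^2=N$, Markov's inequality and independence show that $\max_i|\mathbf a_{j_i}|^2\le(1+\eps)N$ with probability at least $(\eps/2)^M$. Moreover $\E(\mathbf a_{j_1}\cdot\mathbf a_{j_2})^2=\E(\mathbf a_{j_1}\cdot Z)^2=N$, so all cross terms in $|Y_S|^2$ are $o(N)$ in probability. Consequently, for each large $N$ there is a deterministic $S_0$ for which the event
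\[
(j_i)_{i\in S_0}\in\Gamma_{S_0},\qquad|Z|^2\ge(1-\eps)N,\qquad|Y_{S_0}|^2\le(1+2\eps)(r+\delta^2)N
\]
has probability at least a positive constant independent of $N$.

Now condition on the decoys. Each value of $(j_i)_{i\in S_0}$ has probability $n^{-r}$. Given that value, the density of $Y_{S_0}$ on the event is at most $(2\pi\delta^2)^{-N/2}e^{-(1-\eps)N/2}$. Each point of $\R^N$ is counted for at most $D$ values, and a ball of radius $\sqrt{NR}$ has volume at most $(2\pi eR)^{N/2}$. The probability of the event is therefore at most
\[
D\,n^{-r}\big[e^\eps(1+2\eps)(1+r/\delta^2)\big]^{N/2}.
\]
Since $1+r/\delta^2<e^{2r\beta}$, this tends to zero when $\eps$ is small, a contradiction.
\end{proof}

\section{Discussion}\label{SecDis}

In the setting studied here, the loss of accuracy of an SV-PINN has two sources. The factor $e^{r\beta}$ comes from observing the equation through $N$ numbers, and every non-adaptive method pays it in the worst case. The remaining factor $(2-e^{-2r\beta})^{1/2}$ comes from using the same test functions to place the neurons and to weight them. A vanishing fraction of fresh test functions removes it.

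\subsection{Limitations}

The results concern one hidden layer multiplied by $\phi_1$, on the cube, with exact integration. The experiments of \cite{M} use different, mostly deeper, architectures together with quadrature, and the constants found here are not claimed for them. We study almost global minimisers, which a local optimiser need not find.

The width is fixed before $N\to\infty$, and for given $\beta$ the admissible slopes are exponential in $N$. The proofs give no rate of convergence, and the failure probability obtained in Theorem~\ref{thm_opt}(ii) may be very small for large $r$. We also do not decide the iterated limit proposed in \cite[Section~5.1]{M}, where $N\to\infty$ is taken first on a fixed grid.

\subsection{Future research}

An explicit bound on $C_k$ in Proposition~\ref{prop_structure} would be a first step towards widths that grow with $N$. For deep networks, one would need the quantity that replaces the entropy $d\log B$ of a spurious neuron. It would also be useful to know whether test functions chosen adaptively during training can beat $e^{r\beta}$.

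\subsection{Final remark}

The random test functions of \cite{M} were designed to reproduce the $H^{-1}$ norm in expectation. For shallow networks of fixed width in the regime \eqref{regime}, they are also optimal among all non-adaptive tests, provided that the output layer is fitted on test functions that training has not seen.

\appendix
\section{Auxiliary results}

The first lemma compares two norms along an analytic family, including near parameters at which the family vanishes. It is a form of the Bautin ideal argument \cite{FY}.

\begin{lemma}\label{lemma_analytic}
Let $\iota\colon X\to Y$ be a bounded operator between Hilbert spaces, and let $t\mapsto F(t)\in X$ be real-analytic near $t_0\in\R^k$. Suppose that $\iota$ is injective on the linear span of the Taylor coefficients of $F$ at $t_0$. Then there is $C$ such that $\|F(t)\|_X\le C\|\iota F(t)\|_Y$ for all $t$ near $t_0$.
\end{lemma}

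\begin{proof}
The real-analytic germs at $t_0$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $\mathfrak I$ be the ideal generated by the germs $\langle\iota F,y\rangle_Y$ for $y\in Y$. Fix $x\in X$ and $j\ge1$. The Taylor coefficients of order less than $j$ span a finite-dimensional space on which $\iota$ is injective. On that space, $\langle\cdot,x\rangle_X=\langle\iota\,\cdot,y\rangle_Y$ for some $y$. Hence $\langle F,x\rangle_X\in\mathfrak I+\mathfrak m^j$. Krull's intersection theorem gives $\bigcap_j(\mathfrak I+\mathfrak m^j)=\mathfrak I$, so $\langle F,x\rangle_X\in\mathfrak I$. It follows that
\[
|\langle F(t),x\rangle_X|\le C_x\|\iota F(t)\|_Y
\]
on a neighbourhood of $t_0$ that may depend on $x$.

If the lemma fails, there are $t_n\to t_0$ with $\|F(t_n)\|_X>n\|\iota F(t_n)\|_Y$. The vectors $nF(t_n)/\|F(t_n)\|_X$ are then weakly bounded and unbounded in norm. This contradicts the uniform boundedness principle.
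\end{proof}

The second lemma provides the solution in Theorem~\ref{thm_width}. We use the following consequence of \cite{KM}: for $m\ge1$, the sets $\{a_0+\sum_{i\le m}a_i\tanh(w_i\cdot x+b_i)>0\}\subset\R^d$, with unrestricted parameters, form a class of VC dimension at most $C_dm^4$.

\begin{lemma}\label{lemma_slow}
There is $u\in C_c^\infty(\Omega)$ with $\sigma_{m,\infty}(u)\ge c\exp(-C\log^2(m+2))$ for all $m\ge0$.
\end{lemma}

\begin{proof}
Fix a non-zero $\vartheta\in C_c^\infty((0,1)^d)$ with $\vartheta\ge0$. For $j\ge1$, choose disjoint cubes $Q_j\subset[1/4,3/4]^d$ of side $2^{-j-2}$, and divide $Q_j$ into $n_j=2^{5jd}$ equal subcubes. On each subcube, place a rescaled copy of $\vartheta$ multiplied by $\pm e^{-j^2}$. For any choice of signs, the sum $g_*$ belongs to $C_c^\infty(\Omega)$, because $\sum_je^{-j^2}2^{6jk}<\infty$ for every $k$.

Choose the signs in $Q_j$ independently and uniformly. For $t\in(0,1)^d$, consider the $n_j$ points with relative position $t$ in the subcubes. By Sauer's lemma, the sets $\{g>0\}$, where $g$ is a tanh network with $2^j$ neurons, induce at most $(n_j+1)^{C2^{4j}}=e^{o(n_j)}$ sign patterns on these points. By Hoeffding's inequality, a given pattern agrees with more than three quarters of the random signs with probability at most $e^{-n_j/8}$.

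Call $t$ good if every such pattern disagrees with at least a quarter of the signs. For large $j$, each $t$ is good with probability at least $1/2$. By Fubini's theorem, we can fix the signs so that the good set carries at least half of $\int\vartheta$. At a point of disagreement we have $|g_*-g|\ge|g_*|$. Integrating over $t$ gives
\[
\|g_*-g\|_{L^1(Q_j)}\ge c\,e^{-j^2}|Q_j|
\]
for every network $g$ with $2^j$ neurons. Let $u=\phi_1g_*$. Since $\phi_1\ge c$ on $Q_j$ and $\|\cdot\|\ge c\|\cdot\|_{L^1}$, we obtain $\sigma_{2^j,\infty}(u)\ge c\,e^{-j^2}2^{-jd}$ for large $j$. Monotonicity in $m$ completes the proof.
\end{proof}

\end{document}
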